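\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\hg}{\widehat{\boldsymbol{g}}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\sq}[1]{\left\|#1\right\|_2^2}

\title{A Short Convergence Proof for Federated Learning with Device Scheduling at the Wireless Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the convergence theorem of Amiri, G\"und\"uz, Kulkarni and Poor for federated learning (FL) with device scheduling and sparsified model updates. Its original proof takes five lemmas and four appendices. We obtain it from two elementary estimates of the squared distance to the optimum, one for the aggregation at the server and one for a single local step. The argument needs no scheduling variance, no auxiliary average over all the devices, and no separate lemma on the drift of the local models. It covers the full range of parameters of the original theorem, and gives a stronger bound: the contraction factor is no larger, and one error term replaces four. In particular, the term measuring the bias of the data distribution, which keeps the original bound away from zero, turns out to be unnecessary.
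\end{abstract}

\section{Introduction}\label{SecIntro}

Much of the data that is useful for machine learning is collected by wireless devices, for which uploading it is costly or undesirable. In \textit{federated learning} (FL), these devices run stochastic gradient descent (SGD) on their own data, and a parameter server (PS) combines the resulting model updates \cite{McMahan}. When the uplink is shared, only a few devices can report in each round, and each of them can send only a part of its update. A convergence analysis must then account for three effects at once: multiple local steps, device scheduling, and compression.

These effects have been analyzed in a series of works on strongly convex losses with bounded stochastic gradients. In \cite{Stich}, local SGD is studied by following a virtual average of the local models and bounding their deviation from it. This approach is extended in \cite{Li} to heterogeneous data and partial participation, where the variance due to device sampling is added to the error. In \cite{Amiri}, Amiri, G\"und\"uz, Kulkarni and Poor include the limited capacity of the uplink through random sparsification. Their proof compares the global model with an average over all the devices, computes the scheduling variance as in \cite{Li}, and bounds the remaining inner products with two weighted Cauchy--Schwarz inequalities and an estimate of the local drift. The same treatment of the local steps, or the constants it produces, reappears for quantized broadcasting in \cite{AmiriQuantized}, and for over-the-air aggregation in \cite{AmiriBlind,Elshazly}.

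Other works suggest a more direct route. In \cite[Lemma 2.1]{Nedic}, Nedi\'c and Bertsekas analyze a cycle of the incremental subgradient method by comparing the loss at each inner iterate with the loss at the start of the cycle. This estimate is combined with quadratic growth in \cite{NedicRate}, and extended to stochastic subgradients in \cite[Lemma 3.1]{Ram}. In the analysis of coordinate descent, Richt\'arik and Tak\'a\v{c} \cite{Richtarik} express the mean of a separable function after a random partial update as a convex combination of its values before and after the full update; see also \cite[Lemma 5]{Tappenden}. Closest to our argument is that of Rahimi and Kalogerias \cite{Rahimi,RahimiJournal}, who apply Jensen's inequality to the average at the PS, and then follow the distance of each device to the optimum. They treat convex losses on a compact set without sparsification. The recursion in \cite{Rahimi} goes through a lemma on the divergence between devices and a Lipschitz constant of the losses, and its error term is too large to give the bound in \cite{Amiri}.

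In this paper, we give a short and self-contained proof of \cite[Theorem 1]{Amiri}. We use Jensen's inequality as in \cite{Rahimi}, treat sparsification as in \cite{Richtarik}, and sum over the local steps as in \cite{Nedic,Ram}. None of these techniques is new. Our contribution is to show that together they replace the whole of the original argument, and yield a recursion that implies its conclusion for every admissible choice of the parameters. The complete proof consists of Lemma \ref{LemmaPS} and the Appendix, and invokes no result from the works above.

\textit{Notation}: For a positive integer $i$, $[i]$ stands for $\{1,\dots,i\}$. The Euclidean norm and inner product on $\mathbb{R}^d$ are written $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and $\mathds{1}(\cdot)$ is the indicator of an event. Empty sums equal $0$, and empty products equal $1$.

\section{System Model}\label{SecModel}

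We work in the model analyzed in \cite[Section V]{Amiri}. Each of $M$ devices holds a differentiable loss function $F_m:\mathbb{R}^d\to\mathbb{R}$, and the objective is
\begin{align}
F(\bt)=\frac{1}{M}\sum\nolimits_{m=1}^{M}F_m(\bt).
\end{align}

\subsection{FL System}

Training starts from a fixed vector $\bt(0)$. In round $t\ge0$, every device starts from the global model, $\bt_m^1(t)=\bt(t)$, and takes $\tau\ge1$ steps with learning rate $\eta(t)>0$:
\begin{align}\label{EqLocal}
\bt_m^{i+1}(t)=\bt_m^i(t)-\eta(t)\bv_m^i(t),\quad i\in[\tau],\ m\in[M].
\end{align}
Here $\bv_m^i(t)\triangleq\nabla F_m\left(\bt_m^i(t),\xi_m^i(t)\right)$ is the gradient on a random mini-batch $\xi_m^i(t)$. It is unbiased, in the sense that
\begin{align}\label{EqUnbiased}
\E{\bv_m^i(t)\,\middle|\,\bt_m^i(t)}=\nabla F_m\left(\bt_m^i(t)\right).
\end{align}

\subsection{Wireless Medium}

In round $t$, the uplink serves a set $\mathcal{M}(t)$ of $K$ devices, $K\in[M]$, and its capacity allows each of them to deliver $q(t)$ entries. Let $\hg_m(t)$ be the vector obtained from $\bt_m^{\tau+1}(t)-\bt(t)$ by keeping a uniformly random set of $q(t)$ entries and replacing the others with zeros. The next global model is
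\begin{align}\label{EqGlobal}
\bt(t+1)=\bt(t)+\frac{1}{K}\sum\nolimits_{m\in\mathcal{M}(t)}\hg_m(t).
\end{align}

We adopt the conventions under which \cite[Theorem 1]{Amiri} is proved. The rounding error in the transmitted entries is neglected. The set $\mathcal{M}(t)$ is uniform among the $K$-element subsets of $[M]$ and independent of the sparsity patterns, and these choices are made independently of the models computed so far. The channel enters only through the fractions $\rho(t)\triangleq q(t)/d\in[0,1]$. These appear in the bound, and are regarded as given. Expectations are thus taken over the mini-batches, the sparsity patterns, and the scheduled sets.

\section{Convergence Analysis}\label{SecConvergence}

We begin with the estimate for the aggregation step and the assumptions on the losses. The theorem follows, and the estimate for the local steps is left to the Appendix.

\subsection{Preliminaries}

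Let $\bt^*$ be the minimizer of $F$, and let $F^*$ and $F_m^*$ be the minimum values of $F$ and $F_m$. All of these exist under Assumption \ref{AssConvex} below. We write
\begin{align}
D(t)\triangleq\E{\sq{\bt(t)-\bt^*}},\qquad
\Gamma\triangleq F^*-\frac{1}{M}\sum\nolimits_{m=1}^{M}F_m^*.
\end{align}
Since $F_m(\bt^*)\ge F_m^*$ for each $m$, we have $\Gamma\ge0$. This constant is needed only to state the bound of \cite{Amiri}. The next lemma disposes of scheduling and sparsification together.

\begin{lemma}\label{LemmaPS}
For every $t\ge0$,
\begin{align}\label{EqPS}
D(t+1)\le\left(1-\rho(t)\right)D(t)+\frac{\rho(t)}{M}\sum\nolimits_{m=1}^{M}\E{\sq{\bt_m^{\tau+1}(t)-\bt^*}}.
\end{align}
\end{lemma}

\begin{proof}
By \eqref{EqGlobal}, $\bt(t+1)$ is the average of the vectors $\bz_m\triangleq\bt(t)+\hg_m(t)$ over $m\in\mathcal{M}(t)$. Jensen's inequality gives
\begin{align}\label{EqJensen}
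\sq{\bt(t+1)-\bt^*}\le\frac{1}{K}\sum\nolimits_{m=1}^{M}\mathds{1}\left(m\in\mathcal{M}(t)\right)\sq{\bz_m-\bt^*}.
\end{align}
Condition on $\bt(t)$ and the local models of round $t$. The indicator has mean $K/M$ and is independent of $\bz_m$. Each entry of $\bz_m$ is copied from $\bt_m^{\tau+1}(t)$ with probability $\rho(t)$, and from $\bt(t)$ otherwise. Summing over the entries, the conditional mean of $\sq{\bz_m-\bt^*}$ is
\begin{align}
\left(1-\rho(t)\right)\sq{\bt(t)-\bt^*}+\rho(t)\sq{\bt_m^{\tau+1}(t)-\bt^*}.
\end{align}
Taking expectations in \eqref{EqJensen} now proves \eqref{EqPS}.
\end{proof}

The following are the three assumptions of \cite{Amiri}. The first is used only in Corollary \ref{CorLoss}.

\begin{assumption}[Smoothness]\label{AssSmooth}
There is an $L>0$ such that, for all $m\in[M]$ and $\bx,\by\in\mathbb{R}^d$,
\begin{align}
F_m(\by)\le F_m(\bx)+\langle\by-\bx,\nabla F_m(\bx)\rangle+\frac{L}{2}\sq{\by-\bx}.
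\end{align}
\end{assumption}

\begin{assumption}[Strong convexity]\label{AssConvex}
There is a $\mu>0$ such that, for all $m\in[M]$ and $\bx,\by\in\mathbb{R}^d$,
\begin{align}\label{EqStrong}
F_m(\by)\ge F_m(\bx)+\langle\by-\bx,\nabla F_m(\bx)\rangle+\frac{\mu}{2}\sq{\by-\bx}.
\end{align}
\end{assumption}

\begin{assumption}[Second moments]\label{AssMoment}
The stochastic gradients used in \eqref{EqLocal} satisfy
\begin{align}
\E{\sq{\bv_m^i(t)}}\le G^2,\quad m\in[M],\ i\in[\tau],\ t\ge0.
\end{align}
\end{assumption}

In \cite{Amiri}, the last assumption is written without the index $i$, and is applied at every local step. We need it only along the iterates, and only in total expectation.

\subsection{Convergence Result}

The second assertion of the following theorem is \cite[Theorem 1]{Amiri}, and the first is the stronger statement from which we deduce it.

\begin{theorem}\label{TheoremMain}
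Under Assumptions \ref{AssConvex} and \ref{AssMoment}, for every $t\ge0$,
\begin{align}\label{EqRecursion}
D(t+1)\le\left(1-\mu\rho(t)\eta(t)\tau\right)D(t)+\rho(t)\eta^2(t)\tau^2G^2.
\end{align}
Consequently, if $0<\eta(t)\le\min\left\{1,\frac{1}{\mu\tau}\right\}$ in every round, then
\begin{subequations}\label{EqOriginal}
\begin{align}\label{EqOriginalBound}
\E{\sq{\bt(t)-\bt^*}}\le\Bigg(\prod_{i=0}^{t-1}A(i)\Bigg)\sq{\bt(0)-\bt^*}+\sum_{j=0}^{t-1}B(j)\prod_{i=j+1}^{t-1}A(i)
\end{align}
holds with
\begin{align}
A(i)\triangleq{}&1-\mu\rho(i)\eta(i)\left(\tau-\eta(i)(\tau-1)\right),\\
B(i)\triangleq{}&\frac{(M-K)\rho(i)\eta^2(i)\tau^2G^2}{K(M-1)}+\rho(i)\left(1+\mu(1-\eta(i))\right)\eta^2(i)G^2\frac{\tau(\tau-1)(2\tau-1)}{6}\nonumber\\
&+\rho(i)\eta^2(i)(\tau^2+\tau-1)G^2+2\rho(i)\eta(i)(\tau-1)\Gamma,\label{EqB}
\end{align}
\end{subequations}
where the first term of $B(i)$ is read as zero if $M=1$.
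\end{theorem}

\begin{proof}
The argument is given in the Appendix.
\end{proof}

\begin{corollary}\label{CorLoss}
Under Assumptions \ref{AssSmooth}--\ref{AssMoment}, the loss after $T$ rounds satisfies
\begin{align}\label{EqLoss}
0\le\E{F(\bt(T))}-F^*\le\frac{L}{2}D(T).
\end{align}
If $\eta(t)\to0$ and $\sum_{t}\rho(t)\eta(t)=\infty$, then $D(T)\to0$, and hence $\E{F(\bt(T))}\to F^*$.
\end{corollary}

\begin{proof}
Smoothness and $\nabla F(\bt^*)=\boldsymbol{0}$ give \eqref{EqLoss}. Fix $\varepsilon>0$, and put $\gamma(t)\triangleq\mu\rho(t)\eta(t)\tau$. From some round $t_0$ on, $\gamma(t)\le1$ and $\eta(t)\tau G^2\le\mu\varepsilon$, so that \eqref{EqRecursion} implies $D(t+1)-\varepsilon\le(1-\gamma(t))(D(t)-\varepsilon)$. Since $\sum_t\gamma(t)=\infty$, we have $\prod_{t\ge t_0}(1-\gamma(t))=0$. Therefore $\limsup_{T\to\infty}D(T)\le\varepsilon$.
\end{proof}

\begin{remark}
Convergence of the loss for a vanishing learning rate is asserted in \cite[Corollary 1]{Amiri}, but it cannot be read off from \eqref{EqOriginal} when $\tau>1$ and $\Gamma>0$. To see this, let $c\triangleq2(\tau-1)\Gamma/(\mu\tau)$. We have $0\le A(i)\le1$, and the last term in \eqref{EqB} shows that $B(i)\ge c\,(1-A(i))$. By induction, the right hand side of \eqref{EqOriginalBound} never falls below $\min\{D(0),c\}$. That term arises in \cite{Amiri} from bounding $F_m(\bt_m^i(t))$ below by $F_m^*$. We compare it with $F_m(\bt(t))$ instead, which contributes an error of second order in $\eta(t)$.
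\end{remark}

\begin{remark}
The number of scheduled devices affects \eqref{EqRecursion} only through $\rho(t)$, because \eqref{EqJensen} ignores any gain from averaging several updates. Nothing is lost relative to \eqref{EqOriginal}: the third term in \eqref{EqB} already covers the whole error, for every $K$. This does not mean that the true error is insensitive to averaging, only that the first term in \eqref{EqB} is not needed for the bound.
\end{remark}

\begin{remark}
Lemma \ref{LemmaPS} uses only the probabilities of selecting a single device and a single entry. Theorem \ref{TheoremMain} therefore remains valid when the two uniform distributions are replaced with any others having marginals $K/M$ and $\rho(t)$. On the other hand, both our proof and the one in \cite{Amiri} use the independence of the schedule from the updates, so neither applies to policies that rank the devices by the norms of their updates.
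\end{remark}

\section{Conclusions}\label{SecConc}

We have proved the convergence theorem of \cite{Amiri} by following one quantity, the squared distance to the optimum, through the local steps and the aggregation at the PS. Scheduling and sparsification reduce to a convex combination, and the local steps to a telescoping sum. The resulting recursion has a single error term and implies the original bound. It also shows that the expected loss converges to its minimum under suitably decreasing learning rates, for any number of local steps and any value of $\Gamma$.

\appendices

\section{Proof of Theorem \ref{TheoremMain}}\label{AppProof}

Fix a round $t$, and omit it from $\bt(t)$, $\bt_m^i(t)$, $\bv_m^i(t)$, $\eta(t)$ and $\rho(t)$.\footnote{All the expectations below are finite. The iterates are square integrable by \eqref{EqLocal}, \eqref{EqGlobal} and Assumption \ref{AssMoment}, and so are the gradients $\nabla F_m(\bt_m^i)$, $i\in[\tau]$, by \eqref{EqUnbiased}. Moreover, $F_m^*\le F_m(\bt)\le F_m(\bt^*)+\langle\bt-\bt^*,\nabla F_m(\bt)\rangle$.} We use the convexity of $F_m$ twice, first at $\bt_m^i$ and then at $\bt$. Since $\bt_m^i-\bt=-\eta\sum_{j=1}^{i-1}\bv_m^j$, this gives, for $i\in[\tau]$,
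\begin{align}\label{EqTwice}
\langle\bt_m^i-\bt^*,\nabla F_m(\bt_m^i)\rangle&\ge F_m(\bt_m^i)-F_m(\bt^*)\nonumber\\
&\ge F_m(\bt)-F_m(\bt^*)-\eta\sum\nolimits_{j=1}^{i-1}\langle\bv_m^j,\nabla F_m(\bt)\rangle.
\end{align}
The vector $\bv_m^j$ has second moment at most $G^2$, and so does $\nabla F_m(\bt)$, being a conditional mean of $\bv_m^1$. By the Cauchy--Schwarz inequality, each inner product in the last sum has mean at most $G^2$. Hence one local step satisfies
\begin{align}\label{EqStep}
\E{\sq{\bt_m^{i+1}-\bt^*}}-\E{\sq{\bt_m^i-\bt^*}}
&\overset{\text{(a)}}{=}-2\eta\,\E{\langle\bt_m^i-\bt^*,\nabla F_m(\bt_m^i)\rangle}+\eta^2\,\E{\sq{\bv_m^i}}\nonumber\\
&\overset{\text{(b)}}{\le}-2\eta\,\E{F_m(\bt)-F_m(\bt^*)}+(2i-1)\eta^2G^2,
\end{align}
where (a) expands the square using \eqref{EqLocal} and \eqref{EqUnbiased}, and (b) uses \eqref{EqTwice} and Assumption \ref{AssMoment}. We sum \eqref{EqStep} over $i\in[\tau]$ and average over $m\in[M]$. As $\sum_{i=1}^{\tau}(2i-1)=\tau^2$, we obtain
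\begin{align}\label{EqRound}
\frac{1}{M}\sum\nolimits_{m=1}^{M}\E{\sq{\bt_m^{\tau+1}-\bt^*}}&\le D(t)-2\eta\tau\,\E{F(\bt)-F^*}+\eta^2\tau^2G^2\nonumber\\
&\overset{\text{(c)}}{\le}(1-\mu\eta\tau)D(t)+\eta^2\tau^2G^2.
\end{align}
Here (c) uses $F(\bt)-F^*\ge\frac{\mu}{2}\sq{\bt-\bt^*}$, which is the average of \eqref{EqStrong} over $m$ at $\bx=\bt^*$, where $\nabla F$ vanishes. Substituting \eqref{EqRound} into Lemma \ref{LemmaPS} proves \eqref{EqRecursion}.

Now let $\eta\le\min\left\{1,\frac{1}{\mu\tau}\right\}$. Then
\begin{align}
A(t)=1-\mu\rho\eta\tau+\mu\rho\eta^2(\tau-1)\ge1-\mu\rho\eta\tau\ge0.
\end{align}
All four terms of $B(t)$ are nonnegative, and the third is at least $\rho\eta^2\tau^2G^2$. Thus \eqref{EqRecursion} gives $D(t+1)\le A(t)D(t)+B(t)$ with $A(t)\ge0$, and \eqref{EqOriginalBound} follows by induction on $t$. \hfill$\square$

\end{document}
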